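# The Price of Expressiveness in Inductive Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of induction of Gilboa, Samuelson and Schmeidler, Bayesian hypotheses can express arbitrary predictions, but under an open-minded prior they lose weight exponentially fast. We ask how much better any other class of hypotheses can do. Fix finite sets of characteristics and of $q$ outcomes, let the horizon $T$ grow, and let $N$ be the number of histories. The best class of $M\gg N$ hypotheses generates every quantitative prediction with a guaranteed relevant weight asymptotic to $\min\{1/T,\ \log_q(M/N)/N\}$. For two outcomes and $\ln M\gg T$, we also determine, with its exact constant, the margin with which every qualitative prediction can be generated. Again for two outcomes, any class of hypotheses with descriptions of polynomial length gives way to case-based reasoning, at all but polynomially many late histories, when it imitates certain simple and nearly uniform priors. In contrast, all full-support priors in a linear space of polynomial dimension can be imitated by one such class with weight $1/T$.

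## 1 Introduction

A reasoner who learns by discarding refuted hypotheses has two demands to make of them. They should be rich enough to express her views, and enough of them should survive the data to have a say in her predictions.

Gilboa, Samuelson and Schmeidler [10] provide a framework in which both demands can be stated. Their Proposition 1 shows that Bayesian hypotheses, which are single states of the world, can express arbitrary predictions. Their Theorem 1 shows that, under an open-minded prior, the weight of these hypotheses falls exponentially. Case-based hypotheses express much less, but they keep a weight of order $1/T$ over a horizon of $T$ periods, and so they take over. The authors remark that many other classes could replace the Bayesian one in their Proposition 1, and that considerations of complexity should restrict the reasoner. This raises the question of whether some class of manageable size is both expressive and durable.

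The framework was developed further in [11] and by Gayer and Gilboa [9]. These papers compare particular modes of reasoning, and we know of no earlier result that optimizes over classes of a given size. Hypotheses that may remain silent are known in machine learning as specialists (Freund, Schapire, Singer and Warmuth [8]). The closest mathematical work concerns weighted voting on a domain with no temporal structure. Alon, Gonen, Hazan and Moran [2] determine, up to logarithmic factors, how many points a class of given VC dimension can label in all ways with a given margin. Grønlund, Kamma, Larsen, Mathiasen and Nelson [12] use random classes to attain such margins. The square-root order of magnitude in our Theorem 2 is familiar from this literature. Our problem differs in that a hypothesis that votes at one history is refuted at half of its continuations, and we find exactly what this costs.

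This paper determines the asymptotic trade-off between the size of a fully expressive class and its durability. Section 2 gives an example and Section 3 the definitions. Section 4 solves the problem for quantitative predictions and, when there are two outcomes, for qualitative ones. In both cases, avoiding exponential loss altogether, by keeping an inverse-polynomial weight or margin, requires doubly exponentially many hypotheses. Section 5 returns to Theorem 1 of [10]. It asks when a Bayesian reasoner could escape that theorem by keeping her forecasts and changing the hypotheses that support them. Section 6 discusses the scope of the results, and the proofs are in Section 7.

## 2 Saying the Same Thing in Different Ways: An Example

In each period $t=0,\dots,T-1$ a price rises ($y_t=1$) or falls ($y_t=-1$). There are $N=2^T-1$ histories at which the reasoner must predict.

A Bayesian reasoner spreads a unit of weight over the $2^T$ states. Each state is compatible with only one of the $2^{T-1}$ histories of the last period. Whatever her prior, she therefore has at most $2^{1-T}$ left at one of these histories.

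She could support the same forecasts differently. Suppose she draws a function $f$ from histories to outcomes, with $f(h)$ distributed according to her forecast at $h$. She then draws a period $t$ uniformly and asserts only that $y_t=f(y_0,\dots,y_{t-1})$. Let each such hypothesis have the probability of this draw as its weight. No hypothesis can be refuted before its period arrives. Her forecasts are unchanged, and they are now backed by weight $1/T$ at every history. The drawback is that a typical hypothesis is a table with exponentially many entries.

If she only needs to say which outcome is more likely, there is an intermediate option. Consider the $2N$ hypotheses
$$y_t=\pm\prod_{i\in I}y_i,\qquad I\subset\{0,\dots,t-1\}.$$
They include the case-based hypotheses $y_t=y_i$. Any $\pm1$-valued function of $(y_0,\dots,y_{t-1})$ is a linear combination of these products. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most $2^{t/2}$. Choosing weights proportional to these absolute values, she can make any desired outcome lead, at all histories simultaneously, by at least
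$$\Big(\sum_{t<T}2^{t/2}\Big)^{-1}\ge(\sqrt2-1)\,2^{-T/2}.$$
This is the Hadamard construction used in [2], applied one period at a time.

Our results show that, in a fully expressive class whose hypotheses have descriptions of polynomial length, the rates $2^{-T}$ for forecasts and $2^{-T/2}$ for rankings can be improved only by polynomial factors.

## 3 The Framework

### 3.1 Hypotheses and Models

We use the constant models of [10]. The finite, non-empty sets $X$ of characteristics and $Y$ of outcomes are fixed, with $q=|Y|\ge2$ and $d=|X||Y|$. The set of states is $\Omega=(X\times Y)^T$. In period $t$ the reasoner predicts after a history in $H_t=(X\times Y)^t\times X$ (written $H_t^*$ in [10]). Let
$$N_t=|H_t|=|X|d^t,\qquad H=\bigcup_{t<T}H_t,\qquad N=|H|.$$
Limits are taken as $T\to\infty$, and $a\sim b$ means $a/b\to1$.

A *hypothesis* is a set $A\subset\Omega$. Let $A(h)$ be the set of outcomes $y$ such that some state in $A$ begins with $(h,y)$. The hypothesis is *relevant* at $h$ if $\varnothing\ne A(h)\ne Y$, and $S(A)$ denotes the set of histories at which it is relevant.

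A *model* $\phi$ assigns non-negative weights, of total at most one, to hypotheses. Its *relevant weight* at $h$ and its support for $y$ are
$$w_\phi(h)=\sum_{A:\,h\in S(A)}\phi(A),\qquad \Phi_h(y)=\sum_{A:\,h\in S(A),\ y\in A(h)}\phi(A).$$
If $w_\phi(h)>0$, its *forecast* at $h$ gives $y$ the probability $\Phi_h(y)/\sum_{y'}\Phi_h(y')$.

When $q=2$ we take $Y=\{-1,1\}$. The *vote* $v_A(h)$ is then $y$ if $A(h)=\{y\}$, and $0$ if $A$ is not relevant at $h$. The model's net vote is
$$v_\phi(h)=\sum_A\phi(A)v_A(h)=\Phi_h(1)-\Phi_h(-1).$$

### 3.2 Languages

A *language* is a set $\mathcal L$ of hypotheses, and a model is *in* $\mathcal L$ if it vanishes outside $\mathcal L$. A sequence of languages is *concise* if $\ln|\mathcal L|$ is bounded by a polynomial in $T$. The Bayesian and case-based classes are concise. So is the class of all hypotheses with descriptions of at most $T^c$ bits, for any constant $c$ and any system of description.

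**Definition 1** *A language* guarantees weight $w>0$ *if, for every quantitative prediction $p:H\to\Delta(Y)$, some model in the language has forecast $p(\cdot|h)$ and relevant weight at least $w$ at every $h$. Let $W_T(M)$ be the supremum of the weights guaranteed by languages of at most $M$ hypotheses, or $0$ if there are none.*

By compactness of the set of models, nothing changes if we consider only predictions with full support.

For rankings, relevant weight is a poor measure of influence. It can be inflated by giving equal weights to "$y_t=1$" and "$y_t=-1$". We measure instead how much opposing weight it would take to undo the ranking.

**Definition 2** *Let $q=2$. A language* guarantees margin $\gamma$ *if, for every $f:H\to Y$, some model in the language has $f(h)v_\phi(h)\ge\gamma$ at every $h$. Let $\Gamma_T(M)$ be the supremum of the margins guaranteed by languages of at most $M$ hypotheses.*

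## 4 How Durable Can an Expressive Language Be?

### 4.1 Quantitative Prediction

**Theorem 1** *If $M/N\to\infty$, then*
$$W_T(M)\sim\min\left\{\frac1T,\ \frac{\log_q(M/N)}{N}\right\}.$$

The uniform Bayesian prior retains weight $1/N_{T-1}$ in the last period, which is of order $1/N$. The theorem says that the best language improves on this only by a factor proportional to the number of digits needed to name a hypothesis. The weight $1/T$ is reached when this number is about $N/T$, and further hypotheses are of no asymptotic use.

The upper bound is a counting argument in the spirit of Occam's razor [3]. A hypothesis that speaks at many histories agrees with few predictions, so most predictions must be supported mainly by hypotheses that rarely speak. The construction has to do more than combine separate hypotheses for early and late periods, which would yield only about $1/(T+N/\log_q(M/N))$. To attain the minimum, a hypothesis that has spoken in an early period is used again at the late histories where it has survived.

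### 4.2 Qualitative Prediction

Define
$$\Lambda=\Big(\sqrt{N_{T-1}}+\sum_{t=0}^{T-2}\sqrt{N_t/2}\Big)^2 .$$

**Theorem 2** *Let $q=2$ and $(\ln M)/T\to\infty$. Let $g$ be the positive solution of*
$$\Lambda g^2=(2-gT)\ln M .$$
*Then $\Gamma_T(M)\sim\min\{1/T,\ g\}$.*

In the setting of Section 2 we have $\Lambda\sim(\sqrt2+\frac12)^2\,2^T$. Hence, for $T\ll\ln M\ll2^T/T^2$,
$$\Gamma_T(M)\sim\frac{\sqrt{2\ln M}}{\sqrt2+\frac12}\;2^{-T/2}.$$

Refutation enters the theorem in two places. First, votes in the last few periods compete for the same unrefuted hypotheses. The best allocation among these periods produces $\Lambda$. Second, maintaining a margin $\gamma$ in the earlier periods destroys weight $\gamma T/2$ along a typical path. The survivors must be more accurate to compensate, which produces the factor $2-gT$.

## 5 When Can a Bayesian Be Rescued?

Theorems 1 and 2 concern the hardest prediction for a given language. One might hope that such predictions are too extreme to come from an open-minded prior, or too complicated for anyone to hold. Our next result shows that they need be neither.

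### 5.1 Simple, Nearly Uniform Priors

Say that a model *imitates* a full-support prior $\mu$ if, at every history where its relevant weight is positive, its forecast probabilities are within $1/(8T)$ of those of $\mu$.

**Theorem 3** *Let $q=2$ and $T\ge2$. For every $M\ge1$ there is an explicit family of priors, indexed by the binary strings of a length that is $O(T+\log(MT)\log T)$, with the following properties.*

*(i) Each prior satisfies $\mu(\omega)\le9\mu(\omega')$ for all states $\omega,\omega'$.*

*(ii) Let $\mathcal L$ be any language of at most $M$ hypotheses. For all but a fraction $1/T$ of the indices, every model $\phi$ in $\mathcal L$ that imitates the corresponding prior satisfies*
$$\sum_{h\in H}w_\phi(h)\le8T^2\log_2(8MT).$$

Part (i) is stronger than the open-mindedness assumption of [10]. By part (ii), the average relevant weight of a concise imitation in period $t$ is at most a polynomial times $d^{-t}$, the Bayesian rate. Nothing is assumed about the form of the hypotheses or about how evenly they are weighted.

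The proof of Theorem 1 in [10] shows that their case-based models $\chi_T$, under their Assumptions 1 and 3, have the following property. For each $\alpha>0$ there is $\kappa>0$ such that
$$w_{\chi_T}(h)\ge\kappa/T\qquad\text{for all }h\in H_t,\ t\ge\alpha T. \tag{1}$$

**Corollary 1** *Let $q=2$ and let $(\mathcal L_T)$ be concise. There are priors $\mu_T$ as in Theorem 3 for which the following holds. Let $\phi_T$ be any models in $\mathcal L_T$ that imitate $\mu_T$, let $\chi_T$ satisfy (1), and fix $\alpha,\delta>0$. Then*
$$w_{\phi_T}(h)<\delta\,w_{\chi_T}(h)$$
*at all but polynomially many histories of periods $t\ge\alpha T$. The $\mu_T$-probability of encountering an exception is exponentially small in $T$.*

Exceptions cannot be ruled out, because a model may concentrate its weight on hypotheses that speak at one chosen history. Apart from them, the conclusion of Theorem 1 of [10] holds for these forecasts in the given concise language, however the weights are chosen.

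### 5.2 Parametric Priors

Matters are different if the reasoner knows enough about the process.

**Proposition 1** *Consider a family of full-support priors contained in a $D$-dimensional linear subspace of $\mathbb R^\Omega$. There is a language of at most $T(qN)^{2D}$ hypotheses in which the forecasts of each of these priors are generated exactly, with relevant weight $1/T$ at every history.*

For example, suppose the data come from a hidden Markov chain with a fixed number $n$ of unknown initial, transition and emission probabilities. The probability of each state is a polynomial of degree at most $2T$ in these parameters. Every prior obtained by mixing over the parameters therefore lies in one space of dimension at most $(2T+1)^n$. A single concise language serves all such priors with full support.

A distinction between knowing and not knowing the structure of the process is central to [10, Section 5.3]. Here it reappears in a form that allows the reasoner to choose her hypotheses. When the data are noisy, even a parametric prior may lose weight exponentially. Proposition 1 shows that, in polynomial dimension, this loss can be avoided by a concise change of hypotheses. Theorem 3 shows that no concise change avoids it for all open-minded priors.

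## 6 Discussion

### 6.1 Size and Computation

We have measured a language only by its size. The impossibility results therefore apply whatever computational powers the reasoner has. The constructions, on the other hand, need not be efficient. In particular, the language in Theorem 2 is obtained by random sampling.

### 6.2 More Outcomes

Theorem 1 and Proposition 1 hold for any finite set of outcomes. Theorems 2 and 3 are proved for two. With more outcomes a hypothesis also chooses how many of them to exclude, and we have not determined the constant that would replace $\Lambda$.

## 7 Appendix: Proofs

We use the inequalities of Hoeffding and Bernstein in their standard forms [4].

### 7.1 Preliminaries

A *plan* is a pair $(S,\sigma)$ with $S\subset H$ and $\sigma:S\to Y$. Let $A(S,\sigma)$ be the set of states in which every initial segment $h\in S$ is followed by the outcome $\sigma(h)$. A history *conforms* to the plan if each of its proper initial segments $h'\in S$ is followed by $\sigma(h')$.

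A conforming history can always be continued by obeying the plan. Hence $A(S,\sigma)$ is relevant exactly at the conforming members $h$ of $S$, and there it allows only $\sigma(h)$.

Given $f:H\to Y$, call a partition of $H$ into $J$ possibly empty cells $S_j$ *sound* if every member of $S_j$ conforms to $(S_j,f)$. A partition is always sound if each cell lies within a single period.

**Lemma 1** *Let $f$ be random, with $\Pr(f(h)=y)=p(y|h)$. Suppose that each realization of $f$ has a sound partition into $J$ cells, with every $A(S_j,f)$ in $\mathcal L$. Then some model in $\mathcal L$ has forecasts $p$ and relevant weight $1/J$ everywhere.*

**Proof.** For a given $f$, put weight $1/J$ on each $A(S_j,f)$. This gives $w_\phi(h)=1/J$ and $\Phi_h(y)=\mathbf 1\{f(h)=y\}/J$. Both expressions are linear in the model, so averaging over $f$ gives the result. ■

### 7.2 Proof of Theorem 1

Write $s=\log_q(M/N)$, so that $s\to\infty$.

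**Upper bound.** Let $\mathcal L$ have at most $M$ members and guarantee weight $w$. Call $A$ *faithful* to $f$ if $A(h)=\{f(h)\}$ for all $h\in S(A)$. A model that forecasts $f(h)$ with certainty at every $h$ can give weight only to faithful hypotheses. Along a path on which $f$ is always wrong, a faithful hypothesis is relevant at most once. Thus $Tw\le1$.

Now draw $f$ uniformly, and let $r=\lceil s+\sqrt s\,\rceil$. A hypothesis $A$ is faithful with probability at most $q^{-|S(A)|}$, and $jq^{-j}$ is non-increasing in the integer $j\ge1$. The expected number of histories at which some faithful $A\in\mathcal L$ with $|S(A)|>r$ is relevant is therefore at most
$$Mrq^{-r}\le Nrq^{-\sqrt s}=o(N).$$
Fix an $f$ for which this number does not exceed its expectation, and let $G$ be the set of the remaining histories. The model that generates $f$ satisfies
$$w|G|\le\sum_A\phi(A)\,|S(A)\cap G|\le r .$$
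Hence $w\le(1+o(1))s/N$.

**Lower bound when $s\le N/T^2$.** Divide each $H_t$ into $\lceil N_t/\lfloor s\rfloor\rceil$ cells of size at most $\lfloor s\rfloor$. The number $J$ of cells satisfies $J\le N$ and
$$J\le N/\lfloor s\rfloor+T=(1+o(1))N/s .$$
There are at most $Jq^s\le M$ plans on these cells. Lemma 1 gives the bound.

**Lower bound when $s>N/T^2$.** Fix $\eta\in(0,1)$ and let
$$s'=\min\{s,N/T\},\quad J=\lceil(1+\eta)N/s'\rceil,\quad k=\lceil\sqrt T\,\rceil,\quad\tau=T-k .$$
Then $T\le J=O(T^2)$. Given $f$, we construct a sound partition $S_0,\dots,S_{J-1}$.

For $j<\tau$, place all of $H_j$ in $S_j$. Call the other $J-\tau\ge k$ cells *spare*. It remains to place the *late* histories, those of periods $t\ge\tau$. For $u\in H_\tau$, the histories that extend $u$, including $u$ itself, form $k$ *layers*, one for each period. Call a cell $j<\tau$ *open* at $u$ if $f$ correctly predicts the period-$j$ outcome in $u$.

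Proceed independently for each $u$. If at least $k$ cells are open, then with probability $\tau/J$ assign the layers to the open cells by a uniformly random injection. In all other cases, assign them to the spare cells by a uniformly random injection. A late history has at most one proper initial segment in its own cell. If there is one, the cell is open, so the history conforms. Every resulting partition is therefore sound.

For uniformly drawn $u$, the cells $j<\tau$ are open independently with probability $1/q$, whatever $f$ is. The fraction $\varepsilon_T$ of histories $u$ with fewer than $k$ open cells is thus exponentially small in $T$. By symmetry, the cells $j<\tau$ receive the same expected number of late histories, which is at most $N/J$. For a spare cell, the expected number is at most
$$\frac{N(1-\tau/J+\varepsilon_T)}{J-\tau}\le\frac NJ+\varepsilon_TN .$$

The number received by a cell is a sum of independent terms in $[0,d^k]$, so its variance is at most $d^kN$. By Chebyshev's inequality, the probability that some cell exceeds its expectation by $N/T^3$ is at most $Jd^kT^6/N=o(1)$. Hence there is a sound partition in which every cell has at most
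$$\ell=\frac NJ+\varepsilon_TN+\frac N{T^3}\le(1+o(1))\frac{s'}{1+\eta}$$
late histories.

Finally, we count the hypotheses used as $f$ varies. Each is determined by a period before $\tau$ or none, the values of $f$ in that period, a layer or none for each $u$, and at most $\ell$ further values of $f$. Their number is at most
$$T\,\big(q(k+1)\big)^{N_\tau}q^{\ell}.$$
Since $N_\tau\le Nd^{1-k}$, the base-$q$ logarithm of this expression is $\ell+o(N/T^2)$, which is at most $s$ for large $T$. Lemma 1 gives $W_T(M)\ge1/J\sim s'/((1+\eta)N)$. Letting $\eta\to0$ completes the proof. ■

### 7.3 Proof of Theorem 2

Write $L=\ln M$ and
$$\psi(\gamma)=\frac{\Lambda\gamma^2}{2-\gamma T},\qquad0<\gamma<2/T .$$
Then $\psi(g)=L$, and $\psi(\gamma)/\gamma^2$ is increasing. Let $b_t=1/2$ for $t<T-1$ and $b_{T-1}=1$, and put
$$B_k=\sum_{t=T-k}^{T-1}\sqrt{b_tN_t}.$$
We have $B_k^2\le\Lambda$, and $B_k^2\sim\Lambda$ if $k\to\infty$.

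#### 7.3.1 The Upper Bound

Let $\mathcal L$ have at most $M$ members and guarantee margin $\gamma>0$. Fix any $f$ and follow a path on which it is always wrong. In each period, hypotheses of total weight at least $\gamma$ vote with $f$ and are refuted. Thus $\gamma\le1/T$.

Let $\alpha_t(A)=|S(A)\cap H_t|/N_t$. Every hypothesis satisfies
$$\sum_{t<T}b_t\,\alpha_t(A)\le1. \tag{2}$$
To see this, draw a state uniformly. For $t<T-1$, consider the event that $A$ is relevant and wrong in period $t$. For $t=T-1$, consider the event that it is relevant. These events are disjoint, and their probabilities are $b_t\alpha_t(A)$.

Take $k=\lceil\sqrt T\,\rceil$. Set $\pi(h)=\sqrt{b_t/N_t}$ for $h\in H_t$ with $t\ge T-k$, and $\pi(h)=0$ otherwise. Then $\sum_h\pi(h)=B_k$. Define
$$c_A=\sum_h\pi(h)^2v_A(h)^2=\sum_{t\ge T-k}b_t\alpha_t(A).$$
By Hoeffding's inequality and a union bound, there is an $f$ such that
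$$\sum_h\pi(h)f(h)v_A(h)\le\sqrt{2c_A\ln(2M)}\qquad\text{for all }A\in\mathcal L. \tag{3}$$

Let $\phi$ have margin $\gamma$ for this $f$. Its relevant weight is at least $\gamma$ everywhere, so $\sum_A\phi(A)\alpha_t(A)\ge\gamma$ for each $t$. By (2),
$$\sum_A\phi(A)c_A\le1-\gamma(T-k)/2 .$$
Multiply (3) by $\phi(A)$, sum over $A$, and apply the Cauchy–Schwarz inequality. This gives
$$\gamma^2B_k^2\le(2-\gamma T+\gamma k)\ln(2M).$$
Since $\gamma k\to0$ and $2-\gamma T\ge1$, we obtain $\psi(\gamma)\le(1+o(1))\psi(g)$. Hence $\gamma\le(1+o(1))g$.

#### 7.3.2 Two Lemmas

The first lemma is a version of the soft-covering argument of information theory (see Cuff [7]), or of importance sampling (Chatterjee and Diaconis [5]).

**Lemma 2** *Let $\mathbf A$ be a random hypothesis, and let $K\ge1$ and $\delta\in(0,1)$. Suppose that for each $f:H\to\{-1,1\}$ there is a random variable $R_f\ge0$, on the same probability space, with*
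$$E R_f=1,\qquad E\big[R_f\mathbf 1\{R_f>K\}\big]\le\delta. \tag{4}$$
*Then there is a language of at most $n=\lceil12KN/\delta^2\rceil$ hypotheses that contains, for each $f$, a model $\phi$ with*
$$\big|v_\phi(h)-E[R_fv_{\mathbf A}(h)]\big|\le3\delta\qquad\text{for all }h.$$

**Proof.** Let $R'_f=R_f\mathbf 1\{R_f\le K\}$, and take $n$ independent samples. The variables $R'_f$ and $R'_fv_{\mathbf A}(h)$ have absolute value at most $K$ and second moment at most $K$. By Bernstein's inequality, each sample mean is within $\delta$ of its expectation, except with probability at most $2e^{-n\delta^2/(4K)}\le2e^{-3N}$. There are $2^N(N+1)$ variables, so some sample is accurate for all of them.

Let the language consist of the sampled hypotheses. Give each draw the weight $R'_f/(n(1+\delta))$. These weights sum to at most one. Truncation, sampling and division by $1+\delta$ each change the net vote by at most $\delta$. ■

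**Lemma 3** *Let $Z_i$ be independent, with mean zero and $|Z_i|\le\varepsilon<1$. Let $\Pi=\prod_i(1+Z_i)$. For $\lambda\in(0,1]$ and $z>0$,*
$$E\big[\Pi\,\mathbf 1\{\Pi>z\}\big]\le z^{-\lambda}\exp\Big(\frac{\lambda(1+\lambda)}{2(1-\varepsilon)}\sum_iEZ_i^2\Big).$$

**Proof.** The left side is at most $z^{-\lambda}E\Pi^{1+\lambda}$. By Taylor's theorem,
$$(1+Z_i)^{1+\lambda}\le1+(1+\lambda)Z_i+\frac{\lambda(1+\lambda)}{2(1-\varepsilon)}Z_i^2 .$$
Take expectations and multiply over $i$. ■

#### 7.3.3 The Lower Bound

**Step 1: Parameters.** Fix $\eta\in(0,1/4)$ and an integer $k\ge1$, both independent of $T$. All estimates below are uniform in $f$. Let $\gamma=(1-\eta)\min\{1/T,g\}$. Then
$$\gamma T\le1-\eta,\qquad\psi(\gamma)\le(1-\eta)L,\qquad N_{T-1}\gamma^2\le2L. \tag{5}$$

Set $\delta=\gamma/T$ and $K=e^{(1-\eta/4)L}$. If $g\le1/T$, then $g^2\ge L/\Lambda$. In all cases, therefore, $\ln(1/\delta)=O(T)=o(L)$. It follows that, for large $T$, the union of $T$ languages supplied by Lemma 2 has at most $M$ members.

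Let $\tau=\max\{0,\ T-\lceil\gamma^{-1/2}\rceil\}$, which is at most $T-k$ for large $T$. Call period $t$ *early* if $t<\tau$, *middle* if $\tau\le t<T-k$, and *late* otherwise. Let $N_e$ be the number of early histories. We have
$$\gamma(T-\tau)\to0,\qquad N_e=o(L). \tag{6}$$
The second statement is trivial if $\tau=0$. Otherwise (5) gives $N_e\le N_\tau\le2dL\gamma^{-2}d^{-1/\sqrt\gamma}$.

**Step 2: Middle periods.** For a middle period $t$, let $\mathbf A=A(H_t,\xi)$, where the $\xi(h)$ are independent fair signs. Put
$$\rho_t=\min\Big\{1,\sqrt{L/(2N_t)}\Big\},\qquad R_f=\prod_{h\in H_t}\big(1+\rho_tf(h)\xi(h)\big).$$
Then $ER_f=1$ and $ER_f^2\le e^{L/2}$. Since $e^{L/2}/K\le\delta$ for large $T$, condition (4) holds. Lemma 2 gives a model $\phi_t$ whose net vote is within $3\delta$ of $\rho_tf(h)$ on $H_t$, and within $3\delta$ of zero elsewhere. By (5) and (6),
$$\sum_{t\text{ middle}}\frac\gamma{\rho_t}\le\sum_{t\text{ middle}}\Big(\gamma+2\sqrt{N_t/N_{T-1}}\Big)\le7\cdot2^{-k/2}+o(1). \tag{7}$$

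The next three steps construct one model for the early and late periods together.

**Step 3: Early periods.** For any history $h$, let $e(h)$ be the number of early periods whose outcome is recorded in $h$ and was mispredicted by $f$. Let $a(h)=1-\gamma e(h)$. By (5), $a(h)\ge\eta+\gamma$.

Form a random plan $(S,f)$ by including each early history $h$ independently with probability $\gamma/a(h)$. Denote its law by $P_f$. Any history $h$ conforms with probability
$$\prod_{i=0}^{e(h)-1}\Big(1-\frac\gamma{1-\gamma i}\Big)=a(h).$$
The expected vote at each early history is therefore $\gamma f(h)$.

For $u\in U=H_{T-k}$, let $I(u)$ indicate that $u$ conforms to the early plan, and define
$$V=\frac1{|U|}\sum_{u\in U}\frac{I(u)}{a(u)^2}.$$
We claim that, with $P_f$-probability at least $1-\delta/2$,
$$V\le\frac{1+o(1)}{1-\gamma T/2}. \tag{8}$$

The expectation of $V$ is the average of $1/a(u)$. For uniformly drawn $u$, the variable $e(u)$ is binomial with parameters $\tau$ and $1/2$. The average of $\gamma|e(u)-T/2|$ is thus at most $\gamma\sqrt T+\gamma(T-\tau)=o(1)$. Since $a(u)\ge\eta$, it follows that $EV=(1-\gamma T/2)^{-1}+o(1)$.

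To bound the deviation, let $t_0=\lceil\sqrt T\,\rceil$. Define $V'$ like $V$, except that conformity is required only with the members of $S$ in periods $t\ge t_0$. Then
$$V\le V',\qquad EV'\le\frac{EV}{1-\gamma t_0}=EV+o(1).$$
Grouping the histories $u$ by their initial segment in $H_{t_0}$ expresses $V'$ as an average of $N_{t_0}\ge2^{\sqrt T}$ independent variables in $[0,\eta^{-2}]$. By Hoeffding's inequality,
$$P_f\big(V'>EV'+1/T\big)\le\exp\big(-2\eta^4\,2^{\sqrt T}/T^2\big)\le\delta/2$$
for large $T$. This proves (8).

**Step 4: Late periods.** For late $t$, put
$$\alpha_t=\frac{\sqrt{N_t/b_t}}{B_k},\qquad c_t=\sum_{i=t}^{T-1}b_i\alpha_i .$$
The numbers $\alpha_t$ depend only on $d$, $k$ and $T-t$. Moreover,
$$c_{T-k}=1,\qquad\alpha_t\le\alpha_{T-1}\le c_t,\qquad\sum_{t\text{ late}}N_t/\alpha_t=B_k^2 .$$

Form a random late plan, whose law does not depend on $f$, as follows. Include each late $h\in H_t$ independently with probability $\alpha_t/c_t$, and give it an independent fair sign. Since $c_{t+1}=c_t(1-\alpha_t/(2c_t))$, a history of period $t$ conforms to this plan with probability $c_t$.

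Let $\zeta(h)$ be the vote at $h$ of the hypothesis defined by the late plan alone. For late $h\in H_t$ and $h'\ne h$,
$$E\zeta(h)=0,\qquad E\zeta(h)^2=\alpha_t,\qquad E\zeta(h)\zeta(h')=0. \tag{9}$$
The last equality follows by reversing the sign attached to the later of the two histories, or to either one if they belong to the same period. Votes at extensions of different members of $U$ are independent.

**Step 5: Joining the early and late plans.** Draw an early plan $\theta$ uniformly from all $3^{N_e}$ possibilities, and independently draw a late plan as in Step 4. Let $\mathbf A$ be the hypothesis defined by their union. Its law does not depend on $f$. It is silent in the middle periods, and its vote at a late history $h$ extending $u$ is $I(u)\zeta(h)$.

Writing $t(h)$ for the period of $h$, define
$$Z_u=\frac{\gamma I(u)}{a(u)}\sum_{h\text{ extending }u}\frac{f(h)\zeta(h)}{\alpha_{t(h)}},\qquad\Pi=\prod_{u\in U}(1+Z_u),\qquad R_f=3^{N_e}P_f(\theta)\,\Pi ,$$
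where the sum includes $h=u$. Because $k$ and $\eta$ are fixed, $\max_u|Z_u|=O(\gamma)=o(1)$. Given $\theta$, the $Z_u$ are independent with mean zero, and (9) gives
$$\sum_uE[Z_u^2\mid\theta]=\gamma^2B_k^2V .$$

Thus $R_f\ge0$ and $ER_f=1$, and weighting by $R_f$ gives $\theta$ the law $P_f$. At an early history, Step 3 gives $E[R_fv_{\mathbf A}(h)]=\gamma f(h)$. At a late history $h$ extending $u$, (9) gives
$$E[R_fv_{\mathbf A}(h)]=E_{P_f}\Big[\frac{\gamma I(u)}{a(u)}\Big]f(h)=\gamma f(h).$$

It remains to check the tail condition in (4). The early plans that violate (8) contribute at most $\delta/2$. For each of the others,
$$\tfrac12\gamma^2B_k^2V\le(1+o(1))\psi(\gamma)\le(1-\eta+o(1))L .$$
By (6), $R_f>K$ implies $\Pi>K3^{-N_e}=e^{(1-\eta/4-o(1))L}$. Apply Lemma 3 conditionally on $\theta$, with $\lambda=\eta/2$. Since $(1+\lambda)(1-\eta)\le1-\eta/2$, these plans contribute at most
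$$\exp\big(-\lambda(\eta/4-o(1))L\big)\le\delta/2$$
for large $T$.

Lemma 2 now gives a model $\phi_*$ whose net vote is within $3\delta$ of $\gamma f(h)$ in the early and late periods, and within $3\delta$ of zero in the middle periods.

**Step 6: Conclusion.** Let $\Theta=1+\sum_{t\text{ middle}}\gamma/\rho_t$ and
$$\phi=\frac1\Theta\Big(\phi_*+\sum_{t\text{ middle}}\frac\gamma{\rho_t}\,\phi_t\Big).$$
This is a model in a language of at most $M$ hypotheses, and the language does not depend on $f$. By (7), at every history,
$$f(h)v_\phi(h)\ge\frac\gamma\Theta-3\delta\ge\frac{1-\eta-o(1)}{1+7\cdot2^{-k/2}}\,\min\{1/T,g\}.$$
Let $T\to\infty$, and then let $k\to\infty$ and $\eta\to0$. ■

### 7.4 Proofs of Theorem 3 and Corollary 1

We use the small-bias construction of Alon, Goldreich, Håstad and Peralta [1]. Let $k$ be the least even integer with $2^k\ge2MT$, so that $k\le\log_2(8MT)$. Let $r$ be the least integer with $2^r\ge2MTN(2T)^k$. Identify the field of $2^r$ elements with the vector space $\mathbb F_2^r$, and number the histories $i(h)=0,\dots,N-1$. For field elements $a,b$, put
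$$f(h)=(-1)^{\langle b,\;a^{i(h)}\rangle}.$$

The prior indexed by $(a,b)$ draws each characteristic uniformly, independently of the past, and has
$$\mu(y|h)=\tfrac12\big(1+yf(h)/T\big).$$
The index has $2r=O(T+\log(MT)\log T)$ bits. The ratio of the probabilities of two states is at most $((T+1)/(T-1))^T\le9$, which proves (i).

Draw $(a,b)$ uniformly. For non-empty $G\subset H$, the expectation of $\prod_{h\in G}f(h)$ is the probability that $\sum_{h\in G}a^{i(h)}=0$. This is at most $\varepsilon=N2^{-r}$, because the sum is a non-zero polynomial in $a$ of degree less than $N$.

Fix $A$ with $s=|S(A)|\ge1$, and let $C_A=\sum_hf(h)v_A(h)$. In the expansion of $C_A^k$, at most $(k-1)!!\,s^{k/2}\le(ks)^{k/2}$ terms contain every history an even number of times. Each other term has expectation at most $\varepsilon$ in absolute value. Hence
$$EC_A^k\le(ks)^{k/2}+\varepsilon s^k .$$
The number $s/(2T)+2kT$ is at least $2\sqrt{ks}$ and at least $s/(2T)$. Markov's inequality therefore gives
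$$\Pr\Big(C_A>\frac s{2T}+2kT\Big)\le2^{-k}+\varepsilon(2T)^k\le\frac1{MT}.$$
If $s=0$, then $C_A=0$. Thus, for all but a fraction $1/T$ of the indices, every $A\in\mathcal L$ satisfies $C_A\le|S(A)|/(2T)+2kT$.

Take such an index, and let $\phi$ imitate its prior. Where $w_\phi(h)>0$, the forecast probability of outcome $1$ is $\frac12(1+v_\phi(h)/w_\phi(h))$. Imitation therefore implies $f(h)v_\phi(h)\ge3w_\phi(h)/(4T)$, and this also holds where $w_\phi(h)=0$. Summing over histories,
$$\frac3{4T}\sum_hw_\phi(h)\le\sum_A\phi(A)C_A\le\frac1{2T}\sum_hw_\phi(h)+2kT .$$
Hence $\sum_hw_\phi(h)\le8kT^2$, which proves (ii).

For the corollary, choose such an index for each $\mathcal L_T$. By (1), an exceptional history has $w_{\phi_T}(h)\ge\delta\kappa/T$. There are thus at most $8T^3\log_2(8|\mathcal L_T|T)/(\delta\kappa)$ exceptions. By (i), each has probability at most $9d^{-\alpha T}$. ■

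### 7.5 Proof of Proposition 1

Order $Y$. For a prior $\mu$ in the family and $z\in(0,1)$, let $f_{\mu,z}(h)$ be the first $y$ such that
$$\sum_{y'\le y}\mu(h,y')-z\,\mu(h)\ge0 .$$
If $z$ is uniform, then $f_{\mu,z}(h)$ has distribution $\mu(\cdot|h)$.

The function $f_{\mu,z}$ is determined by which of $(q-1)N$ fixed homogeneous linear inequalities hold at the point $(\mu,z\mu)$. This point lies in a space of dimension $2D$. Homogeneous half-spaces in dimension $2D$ have VC dimension at most $2D$. By Sauer's lemma [13] (see also Cover [6]), the number of possible functions is at most
$$\sum_{i\le2D}\binom{(q-1)N}{i}\le(qN)^{2D}.$$
Let the language consist of the hypotheses $A(H_t,f_{\mu,z})$, and apply Lemma 1 to the partition of $H$ by periods. ■
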